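# Colocating Any Number of Mixture-of-Experts Models: Tight Bounds for Joint Deployment and Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

Synchronization barriers leave GPUs idle during Mixture-of-Experts (MoE) inference, and colocating different models can fill the gaps. The Aurora system analyzes this idea for one layer of two models and relies on a heuristic when the GPUs differ.

We determine, up to constant factors, how well inference time can be approximated for any number of models of any depth. The answer depends only on the number $g$ of GPU *types*. A randomized polynomial-time algorithm that chooses both the deployment and the schedule has ratio $O(\log g/\log\log g)$, which is constant on homogeneous clusters of every size. No smaller order is possible under a standard complexity assumption. The algorithm also finishes in expected time $(1+\varepsilon)W+O_\varepsilon(\log 2g)D$, where $W$ is the load bound and $D$ is the critical-path bound, and this logarithm is necessary.

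If the deployment is fixed in advance, the number of GPUs takes the place of $g$ in both lower bounds, even on identical GPUs. Thus deployment and scheduling together achieve what no scheduler can achieve alone.

## 1 Introduction

An MoE layer alternates between computation and all-to-all communication, and it ends only when its slowest GPU does. A model running alone therefore wastes much of a cluster. Li et al. [1] observed that experts of *different* models do not wait for each other. Their system, Aurora, pairs the experts of two models, assigns the pairs to GPUs, and orders the transmissions.

Three questions remain open after that work. The first concerns *generality*. Aurora analyzes a single layer of at most two models, while many deep models can drift against one another and overlap in exponentially many ways. The second concerns *scale*. Stragglers become more likely as the cluster grows, so hiding them might require ever more colocated models. The third concerns *heterogeneity*, for which Aurora's colocation method has no worst-case guarantee.

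Classical scheduling gives partial answers. For a given deployment on $n$ GPUs, random delays [2, 3, 4, 5] yield a schedule within $O(\log n/\log\log n)$ of the best schedule for that deployment. They do not choose the deployment, and their loss grows with the cluster.

In this paper we answer the three questions. Table 1 summarizes the results, which are stated in §3.

**Table 1.** The last column is the worst-case number of comparable models needed to come within a fixed factor $1+\varepsilon$ of the load bound. The upper bounds in the first row follow from known techniques.

| Setting | Polynomial-time ratio | Models needed |
|---|---|---|
| Deployment given, $n$ identical GPUs | $\Theta(\log n/\log\log n)$ | $\Theta(\log n)$ |
| Deployment optimized, $n$ identical GPUs | $O(1)$ | $O(1)$ |
| Deployment optimized, $g$ GPU types | $\Theta(\log g/\log\log g)$ | $\Theta(\log g)$ |

Two ideas drive the proofs. For the algorithm, we fix a timetable first and place the experts afterwards. The placement makes every GPU follow the average load of its type at all time scales at once, with an error independent of the cluster size. For hardness, we encode the labels of a constraint satisfaction problem as the start times of models.

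## 2 Preliminaries

We describe the inference process (§2.1) and then the assumptions (§2.2).

### 2.1 MoE inference

**Cluster.** There are $n$ GPUs of $g$ types, with $n_\tau$ of type $\tau$, joined by a non-blocking switch. Each GPU has three *resources*, indexed by $r$: a processor, an outgoing port and an incoming port.

**Models.** There are $K$ models, each a sequence of at most $L$ layers. We write $u\in a$ when layer $u$ belongs to model $a$. A layer has five *phases*, indexed by $h$: gate, first all-to-all, feed-forward network (FFN), second all-to-all, and aggregation.

**Deployment.** Every layer has $\sum_\tau c_\tau n_\tau$ experts. A deployment $\pi$ puts $c_\tau$ experts of each layer on each GPU of type $\tau$. Layers may be placed independently, and experts never migrate. Aurora has $c_\tau=1$, as do all our lower-bound instances.

**Schedule.** Once deployed, a phase is a set of *tasks*. A computation uses one processor. A flow uses an outgoing and an incoming port simultaneously. A task has a *demand* on each resource it uses, namely the time that resource would need for it at full speed.

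A task that progresses at rate $z$, measured as a fraction of the task per unit time, occupies the share $zq$ of a resource on which its demand is $q$. The shares on a resource sum to at most one, and rates may change over time. A phase starts only after all tasks of the model's previous phase have finished.

The *inference time* $T$ is the time at which all models have finished. Its minimum over deployments and schedules is $\mathrm{OPT}$.

### 2.2 Prerequisites

*Model statistics are known.* As in [1], traffic and computation times are inputs.

*GPUs of one type are interchangeable.* Let $w_u(j)\in\mathbb R_{\ge0}^{15}$ list the total demands of layer $u$ on GPU $j$, indexed by $(h,r)$. We assume that, for $j$ of type $\tau$,

$$w_u(j)=\sum_{\text{experts } i \text{ of } u \text{ on } j} w_u(i,\tau) \tag{1}$$

for given nonnegative vectors $w_u(i,\tau)$. No relation between different types is required. We also assume that no placement makes a whole layer free of demand.

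Equation (1) holds in Aurora's model, where an expert carries its row and column of the traffic matrix with it. It also holds when tokens have fixed home GPUs, provided that GPUs of one type hold equally many tokens, all tokens visit equally many experts, and local tokens are charged to the ports like the others. The work for a GPU's own tokens is then split among its $c_\tau$ summands. If at most a fraction $\phi$ of a port's traffic in a phase can be local, this charge overstates demands by at most $1/(1-\phi)$.

*Barriers inside a layer are optional.* Our schedules respect all five barriers, and our lower bounds use only the barrier between layers. The results therefore also cover the intermediate synchronization rules of [1].

## 3 Overview

**Two lower bounds.** For a deployment $\pi$, let $p_u=\max_j\|w_u(j)\|_\infty$ and define

$$W(\pi)=\max_{\tau,r}\frac1{n_\tau}\sum_{j\text{ of type }\tau}\ \sum_{u,h}w_u(j)_{h,r},\qquad D(\pi)=\max_a\sum_{u\in a}p_u .$$

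Every schedule for $\pi$ takes time at least $\max(W(\pi),D(\pi))$. Note that $W$ averages over the GPUs of a type. Write $\Gamma(g)=\ln(16g)/\ln\ln(16g)$.

**The algorithm** (§4 and §5).

**Theorem 3.1.** *Let $0<\varepsilon\le1/2$. A randomized algorithm, polynomial in the input size and $1/\varepsilon$, outputs a deployment and a feasible schedule such that, for every deployment $\pi^*$,*

$$\mathbb E\,T\le(1+\varepsilon)\,W(\pi^*)+O\big(\varepsilon^{-2}\log(2g/\varepsilon)\big)\,D(\pi^*), \tag{2}$$

$$\mathbb E\,T\le O(\Gamma(g))\,\big(W(\pi^*)+D(\pi^*)\big). \tag{3}$$

*In particular, $\mathbb E\,T\le O(\Gamma(g))\,\mathrm{OPT}$. The implied constants are absolute.*

To interpret (2), suppose that each model, run alone under $\pi^*$, finishes within time $t$ and keeps the average processor busy for at least $\rho t$. Then $D\le t$ and $W\ge\rho Kt$. Hence $O(\rho^{-1}\varepsilon^{-3}\log(2g/\varepsilon))$ models suffice for $\mathbb E\,T\le(1+2\varepsilon)W(\pi^*)$, whatever $n$ and $L$ are. On identical GPUs, $W$ does not depend on the deployment, so this time is within $1+2\varepsilon$ of optimal.

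**The limit of colocation** (§6.2).

**Theorem 3.2.** *Let $K\ge1$, $L\ge2$ and $n=\binom{KL}{K}\le(eL)^K$. There are instances with $K$ models of $L$ layers on $n$ GPUs of each of the following kinds.*

1. *The GPUs are identical. Some deployment gives every processor total work exactly $K$ and has $W=K$ and $D=L$, yet every schedule for it takes time at least $KL/2$.*
2. *There are $g=n$ types. Some deployment has $W\le K+1$ and $D=L$, yet $\mathrm{OPT}\ge KL/2$.*

With $L=8$, part 2 shows that $\log g$ in (2) cannot be replaced by $o(\log g)$, even with unlimited computation. With $K=L$, the balanced deployment of part 1 needs time $K^2/2$, while Theorem 3.1 achieves $O(K)$ on the same instance. So balancing total loads first and then scheduling optimally can lose a factor $\Omega(\Gamma(n))$.

**Hardness** (§6.3).

**Theorem 3.3.** *Approximating $\mathrm{OPT}$ within any constant is NP-hard. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$, no polynomial-time algorithm has ratio $o(\Gamma(g))$. Both claims also hold for scheduling a given deployment on identical GPUs, with $n$ in place of $g$. For randomized algorithms, replace DTIME by BPTIME.*

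The heterogeneous lower bounds use widely separated speeds, and they must. Suppose GPUs differ only in processor speed and bandwidth, each within a factor $\psi\ge2$. Rounding both down to powers of two at most doubles $\mathrm{OPT}$ and leaves $O(\log^2\psi)$ types. The ratio is therefore constant whenever $\psi$ is bounded.

## 4 Colocating Many Models on Interchangeable GPUs

In this section the experts have already been grouped and assigned to GPU types. We choose the individual GPUs and the schedule.

For an integer $\Delta$, a *$(\Lambda,\Delta)$-plan* is a random choice, independent across models, of two things for each layer $u$. One is a partition of its experts into *bundles*, with $n_\tau$ bundles of $c_\tau$ experts for each type $\tau$. The other is a power of two $s_u\ge1$. We require:

- **(P1)** Every entry of the demand vector of every bundle of $u$ is at most $s_u$.
- **(P2)** Always, $\sum_{u\in a}s_u\le\Delta$ for every model $a$.
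- **(P3)** For all $\tau$ and $r$, the expected total demand of type-$\tau$ bundles on resource $r$ is at most $n_\tau\Lambda$.

**Theorem 4.1.** *From a sample of a $(\Lambda,\Delta)$-plan one can compute a deployment and a schedule with*

$$\mathbb E\,T\le\min\Big\{(1+\varepsilon)\Lambda+O\big(\varepsilon^{-2}\log(2g/\varepsilon)\big)\Delta,\ \ O(\Gamma(g))(\Lambda+\Delta)\Big\},$$

*in time polynomial in the input size, $\Lambda$, $\Delta$ and $1/\varepsilon$.*

**Solution overview.** We build a timetable that smooths the average load of each type (§4.1). We then place the bundles so that each GPU rarely exceeds that average by much (§4.2). Finally, we pause tasks at the exceptional times and rescale the clock (§4.3).

The parameters are a rational $0<\eta\le1/4$, a power of two $M\ge8$ and a positive integer $H$.

### 4.1 Finding a timetable

Each model $a$ draws an independent delay $\theta_a$ uniformly from $[0,H)$. Starting at $\theta_a$, its layers reserve consecutive intervals of lengths $10s_u$. All reservations lie in $[0,H+10\Delta)$.

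A *block* is an interval $[kMs,(k+1)Ms)$, where $k\ge0$ is an integer and $s\ge1$ is a power of two. Let $I_u=[b,b+Ms_u)$ be the block of length $Ms_u$ that contains the midpoint $z$ of the reservation of $u$. Write $z=b+\varphi Ms_u$ with $0\le\varphi<1$, and set

$$\sigma_u=b+\lfloor\varphi(M-4)\rfloor s_u .$$

Phase $h$ of $u$ receives the *slot* $[\sigma_u+(h-1)s_u,\ \sigma_u+hs_u)$.

All five slots lie in $I_u$, because $\lfloor\varphi(M-4)\rfloor\le M-5$. They also lie in the reservation, because $z-5s_u<\sigma_u\le z$. Hence the slots of a model are disjoint and correctly ordered.

During the slot of phase $h$, layer $u$ puts *nominal load* $w_u(j)_{h,r}/s_u\le1$ on resource $r$ of GPU $j$. Let $\bar X_{\tau,r}(t)$ be the total nominal load at time $t$, averaged over the GPUs of type $\tau$. Put $Y(t)=\max_{\tau,r}\bar X_{\tau,r}(t)$. Neither quantity depends on how bundles are placed within a type.

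**Lemma 4.2.** *Let $\mu=\frac{M}{M-4}\cdot\frac{\Lambda}{H}$. For every $t$ and every $\beta>0$,*

$$\mathbb E\,Y(t)\le\frac{\ln(3g)+(e^\beta-1)\mu}{\beta}.$$

*Proof.* Condition on the plan. The slot of phase $h$ of $u$ contains $t$ for at most one value of $\sigma_u$. The midpoints that give this value form an interval of length $Ms_u/(M-4)$. The event therefore has probability at most $Ms_u/((M-4)H)$. Summing over layers and phases and applying (P3) gives $\mathbb E\bar X_{\tau,r}(t)\le\mu$.

The contributions of the models to $\bar X_{\tau,r}(t)$ are independent and lie in $[0,1]$. Thus $\mathbb E e^{\beta\bar X_{\tau,r}(t)}\le e^{(e^\beta-1)\mu}$. Sum over the $3g$ pairs $(\tau,r)$ and apply Jensen's inequality. ∎

### 4.2 Finding the placement

We need an algorithmic form of the colorful Steinitz lemma [6, 7]. Appendix A gives a proof.

**Lemma 4.3.** *Consider an array with $m$ columns and entries in $[0,1]^d$. In polynomial time, each row can be permuted so that every column sum is within $3d$ of the average column sum in every coordinate.*

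This lemma balances layers that have the same slots. However, layers of many different lengths can be active together, and adding up their errors would give an unbounded loss. The next lemma avoids that loss.

For a block $I$, let $X^I_{j,r}(t)$ be the nominal load on resource $r$ of GPU $j$ from the layers with $I_u\subseteq I$. Set

$$\lambda=\frac{\eta}{225},\qquad S=\Big\lceil\frac1\lambda\ln\frac{10M}{\eta}\Big\rceil,\qquad \kappa(t)=\frac{(1+\eta)Y(t)+S}{1-\eta}.$$

**Lemma 4.4.** *For every timetable, the bundles can be placed in polynomial time so that, for every block $I$, GPU $j$ and resource $r$, the set $\{t\in I: X^I_{j,r}(t)>\kappa(t)\}$ has measure at most $\eta|I|/M$.*

*Proof.* We treat each type separately and index its GPUs by $\mathbb Z_m$. Take the smallest block containing all the $I_u$. Its sub-blocks form a binary tree. It suffices to treat these blocks, since a larger block has the same loads as the root and a disjoint block has none.

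**1. Balance the layers of each block.** Group the layers by the pair $(s_u,\sigma_u)$. In each group apply Lemma 4.3 with $d=15$, one row per layer, and the bundle vectors divided by $s_u$ as entries.

For a block $J$, let $x^J_{j,r}(t)$ be the nominal load from the layers with $I_u=J$. Let $\bar x^J_r(t)$ be its average over $j$, and put $e^J_{j,r}=x^J_{j,r}-\bar x^J_r$. At most five groups of $J$ are active at any time, so

$$|e^J_{j,r}(t)|\le 5\cdot45=225,\qquad \sum_j e^J_{j,r}(t)=0. \tag{4}$$

From now on, we move the layers with $I_u=J$ only by applying one common permutation of the GPUs to all of them. This preserves (4).

**2. Combine the blocks from the leaves upward.** Define

$$P^I_{j,r}(t)=\prod_{J\subseteq I}\big(1+\lambda e^J_{j,r}(t)\big),\qquad \Phi_j(I)=\frac1{|I|}\int_I\sum_r P^I_{j,r}(t)\,dt .$$

Each factor lies in $[3/4,5/4]$ and equals $1$ outside its block $J$. We arrange by induction that

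$$\frac1m\sum_j\Phi_j(I)\le3,\qquad \max_j\Phi_j(I)\le10. \tag{5}$$

Let $\Psi_{j,r}(t)$ be the same product taken over $J\subsetneq I$. Let $F_j$ be the average of $\sum_r\Psi_{j,r}$ over $I$. If $I$ is a leaf, then $F_j=3$.

Otherwise $I$ has halves $I'$ and $I''$ satisfying (5), and

$$F_j=\tfrac12\big(\Phi_j(I')+\Phi_j(I'')\big).$$

Apply one permutation to all layers with $I_u\subseteq I''$, chosen so that the vectors $\Phi(I')$ and $\Phi(I'')$ are oppositely ordered. This preserves (5) for $I''$ and its sub-blocks. For any two GPUs, the differences in $\Phi(I')$ and in $\Phi(I'')$ now have opposite signs and absolute values at most $10$. So any two of the $F_j$ differ by at most $5$.

In both cases, the $F_j$ have mean at most $3$ and maximum at most $8$.

Next, shift the layers with $I_u=I$ cyclically by $k\in\mathbb Z_m$. This gives

$$\Phi_j(I)=\frac1{|I|}\int_I\sum_r\Psi_{j,r}(t)\big(1+\lambda e^I_{j+k,r}(t)\big)\,dt .$$

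For every $k$, this is at most $\frac54\cdot8=10$. By (4), its average over $k$ equals $F_j$. Some $k$ therefore makes the mean over $j$ at most $3$, and we choose that $k$. This proves (5).

**3. Bound the overload.** For $|y|\le1/2$ we have $\ln(1+y)\ge y-y^2$. Since $\lambda|e^J|\le\eta$ and $|e^J|\le x^J+\bar x^J$,

$$\ln(1+\lambda e^J)\ge\lambda\big((1-\eta)x^J-(1+\eta)\bar x^J\big).$$

Sum over $J\subseteq I$ and use $\sum_J\bar x^J_r(t)\le Y(t)$. We obtain

$$\ln P^I_{j,r}(t)\ge\lambda\big((1-\eta)X^I_{j,r}(t)-(1+\eta)Y(t)\big).$$

Thus $X^I_{j,r}(t)>\kappa(t)$ implies $P^I_{j,r}(t)>e^{\lambda S}\ge10M/\eta$. By (5) and Markov's inequality, this happens on a set of measure at most $\eta|I|/M$.

The tree has $O(H+\Delta)$ nodes and logarithmic height. All functions are rational and constant on unit intervals, so the construction takes polynomial time. ∎

### 4.3 Scheduling computation and communication

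*Proof of Theorem 4.1.* Call a task of layer $u$ *enabled* at timetable time $t$ if $t$ lies in its slot and $X^{I_u}_{j,r}(t)\le\kappa(t)$ for each resource $(j,r)$ that it uses. A task uses at most two resources, and $|I_u|/M=s_u$. By Lemma 4.4, it is enabled on a set of measure at least $(1-2\eta)s_u$.

Fix a resource $(j,r)$ and a time $t$ at which some task on it is enabled. The blocks of the enabled tasks all contain $t$, so they are nested. Let $I$ be the largest. The total nominal load of these tasks is at most $X^I_{j,r}(t)$. This is at most $\kappa(t)$, because a task with block $I$ is enabled.

Now let timetable time $dt$ last for real time $\kappa(t)\,dt/(1-2\eta)$. Run each enabled, unfinished task of layer $u$ at real rate $1/(s_u\kappa(t))$. No resource is oversubscribed. Every task finishes within its slot, so all barriers hold. Lemma 4.2 gives

$$\mathbb E\,T\le\frac{H+10\Delta}{(1-\eta)(1-2\eta)}\left((1+\eta)\frac{\ln(3g)+(e^\beta-1)\mu}{\beta}+S\right). \tag{6}$$

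For the first bound, take $\eta=\beta=1/\lceil10/\varepsilon\rceil$, $M\in[8/\eta,16/\eta)$ and $H=10\Delta/\eta$. Both $M/(M-4)$ and $(e^\beta-1)/\beta$ are at most $1+\eta$. Since $\eta\le1/20$, the coefficient of $\Lambda$ in (6) is at most

$$\frac{(1+\eta)^4}{(1-\eta)(1-2\eta)}\le1+10\eta\le1+\varepsilon .$$

The remaining terms total $O(\eta^{-2}\log(2g/\eta))\Delta$.

For the second bound, take $\eta=1/4$, $M=8$, $H=\lceil\Lambda\rceil+\Delta$ and $\beta=\ln\ln(16g)$. Then $\mu\le2$ and $S=O(1)$, so (6) is $O(\Gamma(g))(\Lambda+\Delta)$.

We return the better schedule. The delays can be sampled from a finite set, because the timetable changes only when some $\theta_a$ crosses a multiple of $1/(M-4)$. ∎

For a given deployment, treat each GPU as its own type, scale time so that $D=L$, and let $s_u$ be the least power of two that is at least $\max(1,p_u)$. Theorem 4.1 then gives the upper bounds in the first row of Table 1.

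> ***Takeaway 1.*** When experts are placed after the timetable is known, all GPUs of one type behave almost like a single pooled GPU. The cost of barriers does not grow with their number.

## 5 Colocating Many Models on Heterogeneous Clusters

It remains to find a plan that competes with an arbitrary deployment $\pi^*$.

**Solution overview.** A linear program chooses a time scale for each layer and a GPU type for each expert. We round it so that loads are preserved in expectation and the critical path is always bounded.

Choose the unit of time so that $D(\pi^*)\le L<2D(\pi^*)$. The value $D(\pi^*)$ lies between the smallest positive input demand and the sum of all input demands. The algorithm can therefore try polynomially many units, spaced by factors of two, and keep the best schedule.

**Lemma 5.1.** *With this unit, one can sample in polynomial time a $(\Lambda,122L)$-plan with $\Lambda\le\min\{W(\pi^*),31KL\}$.*

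*Proof.* Write $|w|$ for the $\ell_1$ norm, and let $s$ range over the powers of two in $[1,30L]$. Use nonnegative variables $y_{us}$ and $z_{usi\tau}$, with $z_{usi\tau}=0$ whenever $|w_u(i,\tau)|>s$. Minimize $\Lambda$ subject to the following constraints, for all values of the free indices:

$$\sum_s y_{us}=1,\qquad \sum_{u\in a}\sum_s s\,y_{us}\le31L, \tag{7}$$

$$\sum_\tau z_{usi\tau}=y_{us},\qquad \sum_i z_{usi\tau}=c_\tau n_\tau y_{us},\qquad \sum_i z_{usi\tau}|w_u(i,\tau)|\le n_\tau s\,y_{us}, \tag{8}$$

$$\sum_{u,s,i,h}z_{usi\tau}\,w_u(i,\tau)_{h,r}\le n_\tau\Lambda. \tag{9}$$

The deployment $\pi^*$ gives a solution of value $W(\pi^*)$. For layer $u$, choose the least $s\ge\max(1,15p_u)$, which is at most $\max(1,30p_u)$. Constraints (7) and (8) also show that the optimum is at most $31KL$. Fix an optimal solution.

**1. Choose the scales.** For one model, (7) describes a product of simplices cut by one halfspace. Each vertex of this polytope lies on a face of the product of dimension at most one, so it has at most one fractional layer. Write $y$ as a convex combination of vertices, sample a vertex, and then sample the scale of its fractional layer. Layer $u$ receives scale $s$ with probability $y_{us}$. The scales of the model always sum to at most $31L+30L=61L$.

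**2. Form the bundles.** We use the rounding of Shmoys and Tardos [8]. Suppose $u$ received scale $s$. For each type $\tau$, list the experts by nonincreasing $|w_u(i,\tau)|$. In that order, pour their masses $z_{usi\tau}/y_{us}$ into $c_\tau n_\tau$ positions of capacity one. By (8), this is a fractional perfect matching between experts and positions. Sample a perfect matching with these marginals.

Let $q_k$ be the mass-weighted mean norm in position $k$ of type $\tau$, so that $\sum_kq_k\le n_\tau s$. Bundle $j$ takes positions $j,\ j+n_\tau,\ j+2n_\tau,\dots$. Its first expert has norm at most $s$. Each later expert has norm at most the average of $q$ over the preceding $n_\tau$ positions. These ranges are disjoint, so the bundle has norm at most $2s$.

Set $s_u=2s$, which gives (P1) and (P2). The marginals are preserved, so (9) gives (P3). Different models are rounded independently. ∎

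*Proof of Theorem 3.1.* Apply Theorem 4.1 to this plan. We have $\Lambda\le W(\pi^*)$ and $\Delta=122L<244D(\pi^*)$, which gives (2) and (3). Both $\Lambda$ and $\Delta$ are polynomially bounded for every unit whose program is feasible. ∎

> ***Takeaway 2.*** The approximation ratio depends on the number of GPU types only. It is independent of the numbers of GPUs, models, layers and experts.

## 6 Limits of Colocation

**Solution overview.** We isolate a simple scheduling problem that embeds both in a fixed deployment and in a heterogeneous cluster (§6.1). We use it to prove Theorem 3.2 (§6.2) and Theorem 3.3 (§6.3).

### 6.1 Encoding a fixed deployment by GPU speeds

A *pattern* consists of $K$ chains of $L\ge2$ layers on $n$ processors. Each layer has a nonempty set of *hot* processors and needs one unit of work on each. Let $T_0\le KL$ be the optimal time of the pattern, and let $W_0$ be the largest total work on a processor.

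**Lemma 6.1.** *A pattern can be converted in polynomial time into each of the following.*

1. *A deployment on $n$ identical GPUs with the same processor work, $W\le W_0$ and $D=L$, whose best schedule takes time in $[T_0,T_0+1]$.*
2. *An instance with $g=n$ and $\mathrm{OPT}\in[T_0,T_0+2]$, in which some deployment has $W\le W_0+1$ and $D=L$.*

*Proof.* In both constructions, gates and aggregation need no work, and tokens are routed in proportion to FFN work. All GPUs have the same bandwidth, large enough that running all communication phases one after another takes time at most $1$.

For part 1, put expert $j$ of each layer on GPU $j$. Give it FFN work $1$ if $j$ is hot and $0$ otherwise. Every schedule contains a schedule of the pattern. Conversely, we can freeze a pattern schedule whenever a communication phase is due, which costs at most $1$ in total.

For part 2, let $Q=(KL)^2$ and give GPU $j$ processor speed $Q^j$. Expert $j$ has work $Q^j$ if $j$ is hot and $Q^j/(KL)$ otherwise. Any placement other than the identity puts some expert $j$ on a GPU $j'<j$, where it takes time at least $KL\ge T_0$. The identity placement contains the pattern, so $\mathrm{OPT}\ge T_0$.

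Under the identity, the other experts of a layer need time $1/(KL)$ in parallel. Freezing the pattern schedule for them and for communication costs at most $2$. They add at most $1$ to the work of any processor. ∎

In a pattern schedule, the *window* of a layer is the half-open interval from the completion of its predecessor, or from time $0$, to its own completion. Every window has length at least $1$.

### 6.2 Logarithmically many models are necessary

*Proof of Theorem 3.2.* Create one processor for each $K$-element subset of the $KL$ layers, and make it hot for exactly those layers. Every processor has work $K$.

Take a schedule of length $T$ and cut it at the multiples of some $\omega\in(0,K)$. Suppose a piece of length $\ell\le\omega$ contains $c$ whole windows. Some processor is hot for $\min(c,K)$ of these layers. Hence $\min(c,K)\le\ell<K$, and so $c\le\ell$.

There are at most $T/\omega$ cuts, and each is interior to at most $K$ windows. Counting all windows gives $KL\le T+KT/\omega$. Letting $\omega\to K$ yields $T\ge KL/2$. Now apply Lemma 6.1. ∎

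### 6.3 Hardness proof

A *label cover* instance consists of a biregular bipartite graph $(U,V,E)$ and maps $f_{av}:[R]\to[R]$ for $av\in E$. A labeling satisfies the edge $av$ if $f_{av}$ sends the label of $a$ to the label of $v$. We use the following standard consequence of the PCP theorem and parallel repetition.

**Theorem 6.2** ([9, 10, 11])**.** *Given a 3SAT formula of size $N$ and $0<\delta\le1/2$, one can construct in time $N^{O(\log(1/\delta))}$ a label cover instance in which $R$ and all degrees are at most $\delta^{-O(1)}$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than $\delta|E|$ edges.*

Fix an integer $B\ge2$ and put $\delta=B^{-4}$. Each vertex of $U$ will be a model. Call two distinct models *adjacent* if they have a common neighbor in $V$. Each model is adjacent to at most $A=B^{O(1)}$ others.

**Labels as start times.** Call two distinct models *close* if they are adjacent, or both adjacent to a third. Greedily choose colors $\chi_a\in[q]$, where $q=A^2+1$, so that close models have different colors. Set

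$$Z=3Rq,\qquad \gamma_a=1+Z\chi_a+Z^2\chi_a^2,\qquad L=R\max_a\gamma_a=B^{O(1)}.$$

Label $x$ of model $a$ will correspond to the start time $x\gamma_a$. The multipliers have the following property.

**(∗)** *For at most three pairwise close models and integers $|\alpha_a|<R$, the equation $\sum_a\alpha_a\gamma_a=0$ forces every $\alpha_a=0$.*

Indeed, $\sum\alpha_a$ and $\sum\alpha_a\chi_a$ have absolute value below $Z$. Reducing modulo $Z$ shows that the first is zero. Dividing by $Z$ and reducing again shows that the second is zero, and then $\sum\alpha_a\chi_a^2=0$. The colors are distinct, so this Vandermonde system has only the zero solution.

**The pattern.** Model $a$ has layers $(a,1),\dots,(a,L)$. For $a\ne b$, the layers $(a,k)$ and $(b,k')$ are *compatible via $(x,y)\in[R]^2$* if

$$k+x\gamma_a=k'+y\gamma_b\quad\text{and}\quad f_{av}(x)=f_{bv}(y)\ \text{ for every common neighbor } v .$$

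They are *incompatible* if no such pair exists.

A *clash* is a set of $B$ pairwise incompatible layers of $B$ distinct models, all of which are equal or adjacent to a single model. Create one processor for each clash, hot for exactly its layers. Also create one processor for each model, hot for all of its layers. Then

$$n\le|U|\big(1+((A+1)L)^B\big)\le N^{O(\log B)}B^{O(B)}, \tag{10}$$

and the construction time is bounded by an expression of the same form.

**Lemma 6.3.** *If the formula is satisfiable, then $T_0\le2L$.*

*Proof.* Let $(x_a)$ be the labels on $U$ in a labeling that satisfies every edge. Run layer $(a,k)$ in the unit interval ending at $k+x_a\gamma_a$. Layers that run together are compatible, so they share no processor. ∎

**Lemma 6.4.** *Suppose the formula is unsatisfiable. Select one layer $(a,k_a)$ for each $a$ in a set $F\subseteq U$. If the selected layers contain no clash, then $|F|\le2|U|/B$.*

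*Proof.* We call models in $F$ compatible when their selected layers are. We decode short lists of labels and then a labeling.

**1. Lists on $U$.** For $a\in F$, let $\mathcal L_a$ be the set of labels $x$ such that $a$ is compatible with some adjacent $b\in F$ via some pair $(x,y)$. Fix one such *witness* $b$ for each $x\in\mathcal L_a$.

Take distinct $x,x'\in\mathcal L_a$ with witnesses $b,c$, so that for some labels $y,z$,

$$k_a+x\gamma_a=k_b+y\gamma_b,\qquad k_a+x'\gamma_a=k_c+z\gamma_c .$$

If $b=c$, subtracting these equations contradicts (∗). If $b\ne c$ and they are compatible via $(y',z')$, then $k_b+y'\gamma_b=k_c+z'\gamma_c$, and hence

$$(x-x')\gamma_a=(y-y')\gamma_b+(z'-z)\gamma_c .$$

The three models are pairwise close, so this also contradicts (∗).

The witnesses are therefore distinct and pairwise incompatible, and all are adjacent to $a$. Since there is no clash, $|\mathcal L_a|<B$.

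**2. Lists on $V$.** For $v\in V$, let $J_v$ be a maximal pairwise incompatible set of neighbors of $v$ in $F$. Its members are pairwise adjacent, so $|J_v|<B$. Put $\mathcal L_v=\bigcup_{b\in J_v}f_{bv}(\mathcal L_b)$. This set has fewer than $B^2$ elements.

Every neighbor $a\in F\setminus J_v$ of $v$ is compatible with some $b\in J_v$, say via $(x,y)$. Then $x\in\mathcal L_a$ and $y\in\mathcal L_b$, and $f_{av}(x)=f_{bv}(y)\in\mathcal L_v$.

**3. A labeling.** Give each vertex an independent uniform label from its list, or any label if the list is empty. Each edge $av$ with $a\in F\setminus J_v$ is satisfied with probability at least $B^{-3}$. By regularity, there are at least $|F||E|/|U|-B|V|$ such edges.

Also $|V|\le\delta|E|$, because one edge at each $v$ can always be satisfied. Soundness now gives

$$\frac{|F|}{|U|}\le(B^3+B)\,\delta\le\frac2B. \qquad ∎$$

**Lemma 6.5.** *If the formula is unsatisfiable, then $T_0\ge BL/4$.*

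*Proof.* Take a schedule of length $T$. Call a layer *fast* if its window is shorter than $B/2$.

The fast layers whose windows contain a given time include no clash. Otherwise one processor would do $B$ units of work in an interval shorter than $B$. By Lemma 6.4, there are at most $2|U|/B$ such layers.

The fast windows therefore have total length at most $2|U|T/B$. Each has length at least $1$, so some model has at most $2T/B$ fast layers. Its other layers give

$$T\ge\Big(L-\frac{2T}{B}\Big)\frac B2,$$

that is, $T\ge BL/4$. ∎

*Proof of Theorem 3.3.* Apply either part of Lemma 6.1. The optimum is at most $2L+2$ for a satisfiable formula and at least $BL/4$ otherwise. The gap is at least $B/16$.

For constant $B$, the reduction takes polynomial time, which proves the first claim. For $B=\lceil\log_2N\rceil$, it takes time $N^{O(\log\log N)}$, and (10) gives $\ln n=O(B\log B)$. Hence $\Gamma(n)=O(B)$, and an algorithm with ratio $o(\Gamma(n))$ separates the two cases for large $N$. In the heterogeneous instance, $g=n$. For randomized algorithms, apply Markov's inequality to the expected ratio. ∎

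> ***Takeaway 3.*** The dependence on $g$ in both bounds of Theorem 3.1 is optimal. A fixed deployment is as hard to schedule as a cluster in which all GPUs differ.

## 7 Related Work

**Expert colocation and placement.** Aurora [1] is the closest work and the source of our problem. Its rule of pairing an ascending list with a descending one reappears in Lemma 4.4, applied there to potentials. Lina [12] packs experts of one model together. Director [13] optimizes the sum of the layer latencies of one model. Huang, Lou and Xiao [14] give online and offline guarantees for allocating expert replicas. These works do not bound the cost of interleaving many barrier-synchronized models.

**Shop and coflow scheduling.** Random delays come from [2, 3]. Bansal, Kimbrel and Sviridenko [4] obtained an $O(\log m/\log\log m)$ ratio for preemptive job shops with $m$ machines. Lemma 4.2 and the rescaling of time by the maximum load follow their approach. Lemma 4.4 is what replaces machines by machine types.

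Shafiee and Ghaderi [5] schedule jobs of at most $\nu$ dependent coflows on an $m$-port switch within $O(\nu\log m/\log\log m)$, and prove NP-hardness. A pattern is a set of coflow chains with diagonal traffic matrices. Hence §6.3 gives an $\Omega(\log m/\log\log m)$ lower bound for their makespan problem, under the assumption of Theorem 3.3.

**Balancing.** The existence of a balanced arrangement as in Lemma 4.3, with a bound depending only on $d$, follows from Oertel, Paat and Weismantel [6]. A bound linear in $d$ follows from Bárány [7]. Das and Wiese [15] balance jobs when those in one bag must go to distinct machines. These results concern static sums and have no precedence constraints.

**Hardness.** Creating a resource for every small clique is an idea of Chekuri and Khanna [16] for vector scheduling, developed further by Sandeep [17]. Our encoding by start times keeps the completeness schedule within twice the critical path, which yields the tight order.

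Guruswami, Ren and Tang [18] prove $(\log n)^{\gamma}$ hardness, for some $\gamma>0$, for $n$ unit jobs with prescribed machines and general precedence constraints. Patterns are a series-parallel special case, and the schedule in Lemma 6.3 is nonpreemptive. Our reduction thus gives $\Omega(\log n/\log\log n)$ for that problem as well.

## 8 Conclusion

When deployment and scheduling are chosen together, the worst-case cost of MoE barriers is governed by the number of GPU types. The best polynomial-time ratio is $\Theta(\log g/\log\log g)$ under the stated complexity assumption. In the worst case, $\Theta(\log g)$ comparable models are necessary and sufficient to approach the load bound.

The results are theoretical. Our constants are large, we report no experiments, and we do not know the optimal dependence on $\varepsilon$. It also remains open whether homogeneous clusters admit an approximation scheme under light load, and what can be guaranteed when routing is revealed only at run time.

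## References

1. J. Li, S. Tripathi, L. Rastogi, Y. Lei, R. Pan, Y. Xia. Optimizing Mixture-of-Experts inference time combining model deployment and communication scheduling. arXiv:2410.17043, 2024.
2. F. T. Leighton, B. Maggs, S. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica* 14, 1994.
3. D. Shmoys, C. Stein, J. Wein. Improved approximation algorithms for shop scheduling problems. *SIAM J. Comput.* 23, 1994.
4. N. Bansal, T. Kimbrel, M. Sviridenko. Job shop scheduling with unit processing times. *Math. Oper. Res.* 31, 2006.
5. M. Shafiee, J. Ghaderi. Scheduling coflows with dependency graph. arXiv:2012.11702, 2020.
6. T. Oertel, J. Paat, R. Weismantel. A colorful Steinitz lemma with application to block-structured integer programs. *Math. Program.*, 2023.
7. I. Bárány. A matrix version of the Steinitz lemma. arXiv:2308.10102, 2023.
8. D. Shmoys, É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Program.* 62, 1993.
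9. S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45, 1998.
10. R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27, 1998.
11. U. Feige. A threshold of ln n for approximating set cover. *J. ACM* 45, 1998.
12. J. Li, Y. Jiang, Y. Zhu, C. Wang, H. Xu. Accelerating distributed MoE training and inference with Lina. *USENIX ATC*, 2023.
13. Q. Liu et al. Director: Accelerating distributed MoE serving via online proactive expert placement. arXiv:2607.08782, 2026.
14. Z. Huang, Q. Lou, T. Xiao. Mixture-of-Experts serving. arXiv:2607.17880, 2026.
15. S. Das, A. Wiese. On minimizing the makespan when some jobs cannot be assigned on the same machine. *ESA*, 2017.
16. C. Chekuri, S. Khanna. On multidimensional packing problems. *SIAM J. Comput.* 33, 2004.
17. S. Sandeep. Almost optimal inapproximability of multidimensional packing problems. *FOCS*, 2021.
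18. V. Guruswami, X. Ren, S. Tang. Inapproximability of unique-machine precedence scheduling for unit-length jobs. arXiv:2607.26590, 2026.

## Appendix A Proof of Lemma 4.3

The case $m=1$ is trivial. For $m\ge2$, we split every row into parts of sizes $m_1=\lfloor m/2\rfloor$ and $m-m_1$, and recurse on the two resulting arrays.

**1. One split.** Let $v_{ki}$ be the entry in row $k$ and column $i$. Consider the polytope of points $z$ with $0\le z_{ki}\le1$ and

$$\sum_i z_{ki}=m_1\ \text{ for every } k,\qquad \sum_{k,i}z_{ki}v_{ki}=\frac{m_1}{m}\sum_{k,i}v_{ki}.$$

It contains the constant point $m_1/m$. Compute a vertex, and suppose it has $f$ fractional coordinates lying in $q$ rows. At most $q+d$ equations involve these coordinates, so $f\le q+d$. Each of these rows has at least two fractional coordinates, so $f\ge2q$. Hence $f\le2d$.

Round the fractional coordinates to $0$ or $1$ while preserving every row sum, and split the rows accordingly. The total increase equals the total decrease, so each is at most $f/2\le d$. Every coordinate of $\sum z_{ki}v_{ki}$ therefore changes by at most $d$. Consequently, the average column sum of a part with $m'$ columns differs from that of its parent by at most $d/m'$.

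**2. Summing the errors.** The parent of a part with $m'$ columns has at least $\max(2,2m'-1)$ columns. Going up from a single column, the part sizes are thus at least $1,2,3,5,9,\dots$. The total error is at most

$$d\Big(1+\sum_{k\ge0}\frac1{2^k+1}\Big)<3d. \qquad ∎$$
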